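# On Secure Network Coding over Reversed Combination Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies secure multiple unicast over a two-layer combination network whose edges have been reversed. There are then $m$ sources, each with its own message and private randomness, that reach a single destination through one layer of relays. Edges have unit capacity, and the messages must be perfectly secret from an adversary who observes any $k$ edges.

In the original direction, coding across sessions can multiply the secure rates by $m$. It is shown that after reversal it can multiply them by at most $e/(e-1)$, for every combination network, every $k$ and every code, linear or not. The proof rests on a new outer bound, obtained by integrating an entropy inequality over random sets of relays. For $k=1$, and also for two sources, coding across sessions gains nothing, and the secure capacity region is determined. For regular networks, the secure sum capacity is determined for every $k$. Finally, for each $k\ge 2$ a network is given in which coding across sessions strictly helps.

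## I. Introduction

Cai and Yeung [1] showed that one source can protect a multicast against any $k$ wiretapped edges by giving up $k$ units of rate. Agarwal, Cardone and Fragouli [2] considered a source that sends a different message to each destination. Two of their findings motivate this work. First, sessions benefit from being coded together, because they can reuse the same keys. They developed this idea for two-layer *combination networks*. Second, secure capacity is not reversible: it can change when all edges are turned around.

We ask the question that lies between these findings: *how much of the benefit of coding across sessions survives when a combination network is reversed?*

After reversal, the sources have no common key. However, a relay can add the symbols of different sources, so that independent keys occupy the same dimensions at the destination. One might hope that this replaces key reuse. We prove that it gains at most a constant factor, and nothing at all against one wiretapped edge.

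### A. Related Work

For combination networks in the original direction, the secure capacity region was found in [2] for two destinations, and in [3] for three destinations or $k=1$. For the reverse direction, [2] gives small examples, which show that min-cuts do not determine the region of a general network.

Secure unicast capacity is known when only one node generates keys [4]. When many nodes do, the problem is as hard as general multiple unicast, even for $k=1$ [5]. Cohen et al. [6] noted that protecting each source separately may waste rate, and avoided this by requiring only individual secrecy. Local compression of shares also arises in homomorphic secret sharing [7], where every client reaches every server. We know of no earlier capacity result for reversed combination networks with arbitrary overlaps.

The closest converses concern erasures rather than secrecy. Separate coding is optimal for symmetrical multilevel diversity coding [8], [9], in which all messages use the same encoders. Layered networks with two receivers or with nested receivers are treated in [10], [11]. The ratio $1-k/M$ in Proposition 7 also appears as the rate bound for locally recoverable codes [12].

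We borrow three techniques:

- Differentiating an entropy with respect to an erasure probability comes from the area theorem [13].
- The chain rule over independent sources in Theorem 6 is the argument behind inequalities of Finner type [14], [15].
- The code in Section VI uses replicated secret sharing [16].

### B. Contributions

All results concern combination networks with unit capacity edges. *Routing* means that each source applies its own wiretap code and the relays only forward.

1. We derive an outer bound for every reversed combination network and every $k$ (Theorem 3).
2. We prove that routing achieves the whole secure capacity region when $k=1$ (Theorem 6). For every $k$, we find the region when there are two sources or when every source has $k+1$ relays. We also find the sum capacity of regular networks (Proposition 7).
3. We prove that routing always achieves a fraction $1-1/e$ of the whole region (Theorem 8).
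4. For every $k\ge2$, we construct a network where coding beats routing by a factor of at least $17/16$ (Theorem 9).
5. We show that the worst-case rate loss caused by reversal is exactly a factor $m$ (Proposition 10).

### C. Paper Organization

Section II gives the model and the routing region. Section III proves the outer bound. Section IV gives the exact capacity results, Section V the constant factor guarantee, and Section VI the example where coding helps. Section VII compares the two directions.

## II. Setup and Problem Formulation

We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{0,x\}$. A set used as a subscript of a random variable denotes a tuple. For rates and weights, $R_{\mathcal A}=\sum_{i\in\mathcal A}R_i$ and $\ell(\mathcal B)=\sum_{a\in\mathcal B}\ell_a$. We abbreviate $\mathcal T\setminus\{a\}$ to $\mathcal T-a$. Entropies are taken to base $q$.

**Definition 1 (Reversed Combination Network).** The network has sources $S_1,\dots,S_m$, relays $1,\dots,t$ and a destination $D$. Source $S_i$ has one edge to each relay in a set $\mathcal M_i\subseteq[t]$. Each relay has one edge to $D$. Every edge carries one symbol of $\mathbb F_q$ per use.

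Let $k\ge1$, and put
$$M_i=|\mathcal M_i|,\qquad r_i=M_i-k .$$
We assume $r_i\ge1$, since otherwise the adversary can observe everything that $S_i$ sends.

**Definition 2 (Secure Capacity Region).** Source $S_i$ holds a message $W_i$ and randomness $\Theta_i$, and all these variables are mutually independent. In a code of length $n$, source $S_i$ sends a function $X_{i,a}\in\mathbb F_q^n$ of $(W_i,\Theta_i)$ to each relay $a\in\mathcal M_i$. Relay $a$ sends a function $Y_a\in\mathbb F_q^n$ of its inputs to $D$.

Write $W=W_{[m]}$ and $Y=Y_{[t]}$. The code is *secure* if $H(W|Y)=0$ and the symbols on any $k$ edges are jointly independent of $W$. Its rates are $R_i=H(W_i)/n$. The secure capacity region $\mathcal C$ is the closure of the set of rate tuples of secure codes.

**Definition 3 (Routing Region).** The region $\mathcal R$ consists of all $R\ge0$ for which there are numbers $\rho_i$ and $f_{ia}$, $a\in\mathcal M_i$, such that
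$$0\le f_{ia}\le\rho_i,\qquad \sum_{i:\,a\in\mathcal M_i}f_{ia}\le1,\qquad R_i\le\sum_{a\in\mathcal M_i}f_{ia}-k\rho_i. \tag{1}$$

Here $f_{ia}$ is the load that $S_i$ puts on relay $a$, and $k\rho_i$ is its key rate. The region $\mathcal R$ is a polytope, and membership in it is a linear program of polynomial size.

For relay weights $\ell\in\mathbb R_{\ge0}^t$, define
$$\lambda_i(\ell)=\min_{\mathcal B\subseteq\mathcal M_i,\ |\mathcal B|>k}\ \frac{\ell(\mathcal B)}{|\mathcal B|-k}. \tag{2}$$
The next lemma is standard. Its proof is in Appendix A.

**Lemma 1.**

*(i) Every tuple in $\mathcal R$ is securely achievable, both in the reversed network and in the original one.*

*(ii) A tuple $R\ge0$ lies in $\mathcal R$ if and only if $\sum_i\lambda_i(\ell)R_i\le\ell([t])$ for all $\ell\ge0$.*

**Remark 1.** No scheme that keeps the sessions apart does better than $\mathcal R$. Suppose session $i$ is given a fraction $c_{ia}$ of the edge leaving relay $a$. By the usual cut argument, its secure rate is at most the sum of the $c_{ia}$ minus the $k$ largest of them. This value is attained in (1) by taking $\rho_i$ to be the $k$-th largest $c_{ia}$ and $f_{ia}=\min\{c_{ia},\rho_i\}$.

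Let $\Xi_i=(W_i,(X_{i,a})_{a\in\mathcal M_i})$. Our converses use secrecy only through the following fact.

**Lemma 2.** *Let $\mathcal A\subseteq[m]$ and $\mathcal B\subseteq[t]$ satisfy $|\mathcal B\cap\mathcal M_i|\le k$ for all $i\in\mathcal A$. In any secure code, $W_{\mathcal A}$ is independent of $(Y_{\mathcal B},\Xi_{[m]\setminus\mathcal A})$.*

*Proof.* Let $Z_i=(X_{i,a})_{a\in\mathcal B\cap\mathcal M_i}$. For $i\in\mathcal A$, secrecy makes $Z_i$ independent of $W_i$. Since the $\Xi_i$ are independent, the three tuples $W_{\mathcal A}$, $Z_{\mathcal A}$ and $\Xi_{[m]\setminus\mathcal A}$ are mutually independent. The last two determine $Y_{\mathcal B}$. ∎

## III. Outer Bound

Fix weights $\ell\in\mathbb R_{\ge0}^t$. For $s>0$, let $\mathcal T_s$ be a random set that contains each relay $a$ independently with probability $\min\{1,\ell_a/s\}$. It always contains the set $\mathcal U_s=\{a:\ell_a\ge s\}$. Define
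$$\pi_i(s)=\begin{cases}1,&|\mathcal U_s\cap\mathcal M_i|\ge r_i,\\ \Pr\big[\,|\mathcal T_s\cap\mathcal M_i|>r_i\,\big],&\text{otherwise},\end{cases}\qquad \beta_i(\ell)=\int_0^\infty\pi_i(s)\,ds .$$

**Theorem 3.** *For every reversed combination network, every $k$ and every $\ell\ge0$, each $R\in\mathcal C$ satisfies*
$$\sum_{i=1}^m\beta_i(\ell)\,R_i\le\ell([t]). \tag{3}$$

We need one identity, which is proved in Appendix B.

**Lemma 4.** *Let $g$ be a real function on the subsets of $[t]$, and let $G(s)=s\,\mathbb E\,g(\mathcal T_s)$. Then $G$ is continuous and piecewise smooth, and $G(0^+)=0$. For $s\notin\{\ell_1,\dots,\ell_t\}$,*
$$G'(s)=\mathbb E\Big[g(\mathcal T_s)-\sum_{a\in\mathcal T_s\setminus\mathcal U_s}\big(g(\mathcal T_s)-g(\mathcal T_s-a)\big)\Big]. \tag{4}$$
*If $g(\emptyset)=0$, then $G(\infty)=\sum_a\ell_a\,g(\{a\})$.*

*Proof of Theorem 3.* It suffices to prove (3) for the rates of a secure code. Define
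$$h(\mathcal T)=|\mathcal T|-\tfrac1n H\big(Y_{\mathcal T}\,\big|\,Y_{[t]\setminus\mathcal T},W\big).$$
Then $h(\emptyset)=0$ and $h(\{a\})\le1$.

Fix $\mathcal U\subseteq\mathcal T\subseteq[t]$. Put $\mathcal B=[t]\setminus\mathcal T$ and
$$\mathcal A=\{i:\ |\mathcal U\cap\mathcal M_i|\ge r_i\ \text{ or }\ |\mathcal T\cap\mathcal M_i|>r_i\},\qquad W'=W_{[m]\setminus\mathcal A}.$$
Let $i\in\mathcal A$. The set $\mathcal T$ contains at least $r_i$ relays of $\mathcal M_i$, and so does $\mathcal T-a$ for every $a\in\mathcal T\setminus\mathcal U$. Hence Lemma 2 applies to $\mathcal A$ with the set $\mathcal B$, and also with each such set $\mathcal B\cup\{a\}$. We obtain

$$
\begin{aligned}
n\Big[h(\mathcal T)-&\sum_{a\in\mathcal T\setminus\mathcal U}\big(h(\mathcal T)-h(\mathcal T-a)\big)\Big]\\
&\overset{(a)}{=}n|\mathcal U|+\sum_{a\in\mathcal T\setminus\mathcal U}H(Y_a|Y_{\mathcal B},W)-H(Y_{\mathcal T}|Y_{\mathcal B},W)\\
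&\overset{(b)}{=}n|\mathcal U|+\sum_{a\in\mathcal T\setminus\mathcal U}H(Y_a|Y_{\mathcal B},W')-H(Y_{\mathcal T}|Y_{\mathcal B},W)\\
&\overset{(c)}{\ge}H(Y_{\mathcal T}|Y_{\mathcal B},W')-H(Y_{\mathcal T}|Y_{\mathcal B},W)\\
&=I(W_{\mathcal A};Y_{\mathcal T}|Y_{\mathcal B},W')\\
&\overset{(d)}{=}H(W_{\mathcal A}|Y_{\mathcal B},W')\overset{(e)}{=}nR_{\mathcal A}.
\end{aligned}\tag{5}
$$

The steps are justified as follows.

- (a) By the chain rule, $n(h(\mathcal T)-h(\mathcal T-a))=n-H(Y_a|Y_{\mathcal B},W)$.
- (b) This is Lemma 2 for $\mathcal B\cup\{a\}$.
- (c) This is subadditivity, together with $H(Y_{\mathcal U})\le n|\mathcal U|$.
- (d) This is decodability.
- (e) This is Lemma 2 for $\mathcal B$.

Now take $\mathcal T=\mathcal T_s$ and $\mathcal U=\mathcal U_s$. Source $i$ then belongs to $\mathcal A$ with probability $\pi_i(s)$. Lemma 4 with $g=h$ and (5) give $G'(s)\ge\sum_i\pi_i(s)R_i$. Integrating over $s$,
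$$\sum_i\beta_i(\ell)R_i\le G(\infty)=\sum_a\ell_a\,h(\{a\})\le\ell([t]).\qquad∎$$

For weights in $\{0,1\}$, the bound has a closed form.

**Corollary 5.** *For every $\mathcal T\subseteq[t]$, each $R\in\mathcal C$ satisfies*
$$\sum_{i:\ |\mathcal M_i\setminus\mathcal T|\le k}\frac{|\mathcal M_i\cap\mathcal T|}{M_i-k}\,R_i\le|\mathcal T|. \tag{6}$$

*Proof.* Let $\ell$ be the indicator of $\mathcal T$, and suppose $|\mathcal M_i\cap\mathcal T|\ge r_i$. For $s\le1$ we have $\pi_i(s)=1$.

For $s>1$ the set $\mathcal U_s$ is empty. Apply Lemma 4 to $g(\mathcal B)=\min\{|\mathcal B\cap\mathcal M_i|,r_i\}/r_i$. The bracket in (4) equals $1$ if $|\mathcal T_s\cap\mathcal M_i|>r_i$ and $0$ otherwise. Thus $G'(s)=\pi_i(s)$ for $s>1$.

Since $G(1)=1$, we get $\beta_i(\ell)=G(\infty)=|\mathcal M_i\cap\mathcal T|/r_i$. The other terms of (3) are nonnegative and can be dropped. ∎

**Remark 2.** Take $\ell\equiv1$ in the proof of Theorem 3 and integrate only over $s>1$. Since $G(1)=t-H(Y|W)/n$ and $G(\infty)\le t$, we find
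$$\frac1nH(Y|W)\ \ge\ \sum_{i=1}^m\frac{k}{M_i-k}\,R_i .$$
The $i$-th term is the key rate that $S_i$ uses when it spreads its traffic evenly over its relays. So, however the relays combine their inputs, the key entropy that reaches $D$ is at least the sum of these rates.

## IV. Cases in Which Routing Achieves Capacity

### A. One Wiretapped Edge

**Theorem 6.** *If $k=1$, then $\mathcal C=\mathcal R$ for every reversed combination network.*

*Proof.* By Lemma 1, only $\mathcal C\subseteq\mathcal R$ needs proof. The set $\mathcal R$ is compact and convex, and it is closed under decreasing coordinates within the nonnegative orthant. It therefore suffices to show the following. For the rates $R$ of any secure code and any $\mu\in\mathbb R^m_{\ge0}$, some $R'\in\mathcal R$ satisfies $\mu\cdot R\le\mu\cdot R'$.

Number the sources so that $\mu_1\ge\dots\ge\mu_m$, and write $\Xi_{>j}=(\Xi_{j+1},\dots,\Xi_m)$. We extract a routing scheme from the code by setting
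$$f_{ia}=\tfrac1nI(\Xi_i;Y_a\,|\,\Xi_{>i}),\qquad \rho_i=\tfrac1nI(\Xi_i;Y\,|\,W,\Xi_{>i}).$$
If $a\notin\mathcal M_i$, then $Y_a$ is a function of the other sources, so $f_{ia}=0$. Since $\Xi_{[m]}$ determines $Y$, the chain rule gives
$$n\sum_{i\le j}f_{ia}=H(Y_a|\Xi_{>j}),\qquad n\sum_{i\le j}\rho_i=H(Y|W,\Xi_{>j}). \tag{7}$$
In particular, $\sum_if_{ia}\le1$.

Lemma 2 with $\mathcal A=[j]$ and $\mathcal B=\{a\}$ gives $H(Y_a|\Xi_{>j})=H(Y_a|W,\Xi_{>j})$. Subtracting the case $j=i-1$ from the case $j=i$ yields
$$nf_{ia}=I(\Xi_i;Y_a\,|\,W,\Xi_{>i})\le n\rho_i .$$
Hence the tuple $R_i'=[\sum_af_{ia}-\rho_i]^+$ lies in $\mathcal R$. (A source for which the difference is negative simply sends nothing.)

By decodability and (7), for every $j$,
$$nR_{[j]}=H(Y|\Xi_{>j})-H(Y|W,\Xi_{>j})\le n\sum_{i\le j}\Big(\sum_af_{ia}-\rho_i\Big)\le nR'_{[j]} .$$
Multiply by $\mu_j-\mu_{j+1}\ge0$, where $\mu_{m+1}=0$, and sum over $j$. This gives $\mu\cdot R\le\mu\cdot R'$. ∎

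### B. Any Number of Wiretapped Edges

**Proposition 7.** *Let $k$ be arbitrary.*

*(i) Suppose $m=2$. Let $c=|\mathcal M_1\cap\mathcal M_2|$ and $d_i=[r_i-c]^+$. Then $\mathcal C=\mathcal R$, and this region consists of the pairs $R\ge0$ with*
$$R_1\le r_1,\qquad R_2\le r_2,\qquad \frac{c+d_1}{r_1}R_1+\frac{c+d_2}{r_2}R_2\le c+d_1+d_2 .$$

*(ii) Suppose $M_i=k+1$ for all $i$. Then $\mathcal C=\mathcal R$, and this region consists of the tuples $R\ge0$ with $\sum_{i:a\in\mathcal M_i}R_i\le1$ for every relay $a$.*

*(iii) Suppose the network is regular: every source has $M$ relays and every relay has $d\ge1$ sources. Then the secure sum capacity is $t(1-k/M)$, and routing attains it with equal rates.*

*Proof.* (i) Taking $\mathcal T=\mathcal M_i$ in (6) gives $R_i\le r_i$. For the third inequality, let $\mathcal T$ consist of the $c$ common relays and, for each $i$, of $d_i$ relays used only by $S_i$.

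Giving all common relays to one source achieves $(r_1,d_2)$ or $(d_1,r_2)$. Since $d_i>0$ implies $r_i=c+d_i$, both points meet the third inequality with equality. They are therefore the maximal vertices of the stated polygon.

(ii) For the converse, take $\mathcal T=\{a\}$ in (6). For achievability, take $f_{ia}=\rho_i=R_i$ in (1).

(iii) For the converse, take $\mathcal T=[t]$ in (6). For achievability, take $f_{ia}=\rho_i=1/d$. Each of the $m=td/M$ sources then has rate $(M-k)/d$. ∎

## V. A Constant Factor Guarantee for All Combination Networks

**Theorem 8.** *For every reversed combination network and every $k$,*
$$\Big(1-\frac1e\Big)\,\mathcal C\ \subseteq\ \mathcal R\ \subseteq\ \mathcal C .$$

*Proof.* By Lemma 1 and Theorem 3, it suffices to prove
$$\beta_i(\ell)\ge(1-1/e)\,\lambda_i(\ell) \tag{8}$$
for every $i$ and every $\ell\ge0$. This is trivial if $\lambda_i(\ell)=0$. Both sides are homogeneous of degree one in $\ell$, so we may assume $\lambda_i(\ell)=1$.

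Let $\mathcal L$ consist of the $k+1$ relays of smallest weight in $\mathcal M_i$. Let $\mathcal H=\mathcal M_i\setminus\mathcal L$, so that $|\mathcal H|=r_i-1$. Put $b=\max_{a\in\mathcal L}\ell_a$.

At least $r_i$ relays of $\mathcal M_i$ have weight $b$ or more, so $\pi_i(s)=1$ for $s\le b$. This proves (8) when $b\ge1$. Assume now that $b<1$. It remains to show
$$\int_b^1\big(1-\pi_i(s)\big)\,ds\le\frac1e. \tag{9}$$

**Step 1: the relays in $\mathcal H$.** Let $J$ have the distribution of $1+|\mathcal H\setminus\mathcal T_1|$. Apply (2) to the set $\mathcal B=\mathcal L\cup\{a\in\mathcal H:\ell_a<1\}$. The inequality $\ell(\mathcal B)\ge|\mathcal B|-k$ rearranges to
$$\ell(\mathcal L)\ \ge\ 1+\sum_{a\in\mathcal H}[1-\ell_a]^+\ =\ \mathbb EJ. \tag{10}$$

Put $N_s=|\mathcal T_s\cap\mathcal L|$. The event $|\mathcal T_s\cap\mathcal M_i|\le r_i$ is the same as the event $N_s\le1+|\mathcal H\setminus\mathcal T_s|$. The variable $1+|\mathcal H\setminus\mathcal T_s|$ is independent of $N_s$, and for $s\le1$ it is stochastically at most $J$. Taking $J$ independent of $N_s$, we get
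$$1-\pi_i(s)\le\Pr[N_s\le J],\qquad b<s\le1. \tag{11}$$

**Step 2: the relays in $\mathcal L$.** Fix an integer $j\ge1$, and apply Lemma 4 to $g(\mathcal B)=[1-|\mathcal B\cap\mathcal L|/j]^+$. For $s>b$, no relay of $\mathcal L$ lies in $\mathcal U_s$. The bracket in (4) then equals $1$ if $N_s\le j$ and $0$ otherwise. Therefore

$$
\begin{aligned}
\int_b^1\Pr[N_s\le j]\,ds&=G(1)-G(b)\le\mathbb E\big[1-N_1/j\big]^+\\
&\overset{(a)}{\le}\mathbb E\,(1-1/j)^{N_1}=\prod_{a\in\mathcal L}\Big(1-\frac{\ell_a}{j}\Big)\\
&\le e^{-\ell(\mathcal L)/j}\overset{(b)}{\le}\frac{j}{e\,\ell(\mathcal L)} .
\end{aligned}
$$

Here (a) is Bernoulli's inequality, with $0^0=1$, and (b) follows from $xe^{-x}\le1/e$.

Average over $j$ according to the law of $J$. By (11), the left side of (9) is at most $\mathbb EJ/(e\,\ell(\mathcal L))$. By (10), this is at most $1/e$. ∎

## VI. A Secure Scheme That Outperforms Routing

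We now show that Theorem 6 does not extend to any larger $k$. The same example shows that Proposition 7(ii) does not extend to sources with $k+2$ relays when $k\ge2$.

**Theorem 9.** *For every $k\ge2$ there is a reversed combination network with eight sources, each having $k+2$ relays, with the following property. A linear code of length $2$, over any field, securely gives every source rate $1/2$. Routing cannot give every source a rate above $8/17$.*

*Proof.* The network consists of two copies of the following part. The copies share only a hub relay $o$.

A copy has three ring relays $v_1,v_2,v_3$, indexed cyclically, and four sources.

- Source $S_0$ is joined to $o,v_1,v_2,v_3$ and to $k-2$ private relays.
- For $j\in[3]$, source $S_j$ is joined to $o,v_j,v_{j+1}$ and to $k-1$ private relays.

**Encoding.** Each message is one uniform field symbol. Each source splits it into additive shares that are uniform subject to
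$$W_0=c_0+b_1+b_2+b_3+P_0,\qquad W_j=u_j+c_j+P_j\quad(j\in[3]).$$
Here $P_i$ is a sum of shares, one sent to each private relay of $S_i$. Source $S_0$ sends $c_0$ to $o$ and $(b_j,b_{j-1})$ to $v_j$. For $j\in[3]$, source $S_j$ sends $u_j$ to $v_j$, and sends $c_j$ to both $o$ and $v_{j+1}$.

**Relaying.** Define
$$C=c_0+c_1+c_2+c_3,\qquad A_j=u_j+b_j,\qquad B_j=b_j-c_j\quad(j\in[3]).$$
The hub sends the symbol $C$ of each copy. Relay $v_j$ sends $A_j$ and $B_{j-1}$. Private relays forward their shares. Every edge carries at most two symbols.

**Decoding.** The destination computes
$$W_0=C+B_1+B_2+B_3+P_0,\qquad W_j=A_j-B_j+P_j .$$

**Security.** The symbols on any $k$ edges are a function of the inputs of at most $k$ relays.

- Seeing all shares of $W_0$ requires $o$, two ring relays and $k-2$ private relays.
- Seeing all shares of $W_j$ requires $v_j$, one of $o$ and $v_{j+1}$, and $k-1$ private relays.

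Each case takes $k+1$ relays, so the adversary misses a share of every message. Since the sources are independent, her view is independent of $W$.

**Routing.** Give weight $2$ to the hub, $1$ to each of the six ring relays, and $0$ to all private relays. The total weight is $8$. By (2), $\lambda_0=\min\{5/2,3\}=5/2$, and $\lambda_j=\min\{4/2,2\}=2$ for $j\in[3]$. By Lemma 1(ii), a common rate $R$ satisfies $2(5/2+6)R\le8$, that is, $R\le8/17$. ∎

Theorems 8 and 9 place the largest possible gain from coding between $17/16$ and $e/(e-1)$ for each $k\ge2$. We have not determined its exact value, nor the exact region of a general reversed combination network for $k\ge2$.

## VII. Comparisons with the Original Direction

### A. The Price of Reversal

Let $\mathcal C^{\to}$ be the secure capacity region of the original network of [2]. There, one source feeds the $t$ relays, and destination $D_i$ listens to the relays in $\mathcal M_i$.

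**Proposition 10.** *For every combination network and every $k$,*
$$(1-1/e)\,\mathcal C\ \subseteq\ \mathcal C^{\to}\ \subseteq\ m\,\mathcal R\ \subseteq\ m\,\mathcal C .$$
*For every $m$ and $k$, there is a network for which $\mathcal C^{\to}\subseteq\gamma\,\mathcal C$ fails for all $\gamma<m$.*

*Proof.* The first and last inclusions follow from Theorem 8 and Lemma 1(i). By [2, Theorem 1], every $R\in\mathcal C^{\to}$ has $R_i\le r_i$. Routing achieves $r_i$ for any one session alone, so time sharing gives the middle inclusion.

For the last claim, take $t=k+m$ and $\mathcal M_i=[k]\cup\{k+i\}$. In the original direction, work over an extension field with distinct elements $\alpha_1,\dots,\alpha_t$. The source draws a uniform polynomial $p$ of degree less than $k$. It sends $p(\alpha_a)$ to each relay $a\le k$, and $W_i+p(\alpha_{k+i})$ to relay $k+i$. The relays forward.

Every destination can interpolate $p$, and any $k$ values of $p$ are uniform. Hence $(1,\dots,1)\in\mathcal C^{\to}$. After reversal, Proposition 7(ii) gives $\sum_iR_i\le1$. ∎

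The same example shows that, in the original direction, coding across sessions can beat routing by a factor $m$.

The contrast is also visible in the classical combination network, where the $\mathcal M_i$ are all the $M$-subsets of $[t]$. In the original direction, the code above serves, for each $a>k$, a destination that listens to $[k]\cup\{a\}$. It attains the sum rate bound $t-k$ of [2, Theorem 1]. After reversal, the sum capacity is $t(1-k/M)$ by Proposition 7(iii). Thus secrecy costs $k$ units in one direction and a fraction $k/M$ of the whole capacity in the other. The reversed sum capacity equals the sum rate that the two-phase scheme of [2] achieves in the original direction.

### B. Erasures in Place of Secrecy

Consider the original network with no adversary, and let $Y_a$ be the symbol sent to relay $a$. Require instead that $D_i$ can decode from any $r_i$ of its relays. Theorems 3 and 8, Corollary 5 and Proposition 7 hold for this problem as well.

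For achievability, one MDS code per message attains $\mathcal R$. For the converse, take $h(\mathcal T)=H(Y_{\mathcal T})/n$ and define $\mathcal A$ as in (5). Then $W_{\mathcal A}$ is a function of $Y_{\mathcal T}$, and of $Y_{\mathcal T-a}$ for each $a\in\mathcal T\setminus\mathcal U$. Hence
$$\sum_{a\in\mathcal T\setminus\mathcal U}H(Y_a|Y_{\mathcal T-a})=\sum_{a\in\mathcal T\setminus\mathcal U}H(Y_a|Y_{\mathcal T-a},W_{\mathcal A})\le H(Y_{\mathcal T}|W_{\mathcal A})=H(Y_{\mathcal T})-nR_{\mathcal A}.$$
This is the conclusion of (5), and the rest of each proof is unchanged.

## Appendix A: Proof of Lemma 1

(i) We use the coset code of [17]. Rational solutions are dense among the solutions of (1), so assume that $NR_i$, $Nf_{ia}$ and $N\rho_i$ are integers. Take an extension $\mathbb F$ of $\mathbb F_q$ with at least $Nt$ elements. Choose the block length so that each edge carries $N$ symbols of $\mathbb F$.

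Source $S_i$ forms a polynomial whose lowest $Nk\rho_i$ coefficients are uniform keys and whose next $NR_i$ coefficients are its message. It evaluates the polynomial at $N\sum_af_{ia}$ distinct points and sends $Nf_{ia}$ of the values through relay $a$.

By (1), the edge capacities are respected and $D$ can interpolate. Any $k$ edges reveal at most $Nk\rho_i$ values of this polynomial, and these are uniform given $W_i$. Independence across sources gives secrecy.

In the original network, the single source runs the same $m$ encoders, and each relay forwards every value to the destination of its session.

(ii) Suppose that (1) holds, and let $\mathcal B_x=\{a\in\mathcal M_i:f_{ia}>x\}$. Then
$$\sum_a\ell_af_{ia}=\int_0^{\rho_i}\ell(\mathcal B_x)\,dx\ge\lambda_i(\ell)\int_0^{\rho_i}(|\mathcal B_x|-k)\,dx\ge\lambda_i(\ell)R_i .$$
Summing over $i$ gives the stated inequality.

Conversely, suppose the inequalities hold. Consider the polytope
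$$\mathcal P=\sum_iR_i\cdot\operatorname{conv}\Big\{\frac{\mathbf 1_{\mathcal B}}{|\mathcal B|-k}:\ \mathcal B\subseteq\mathcal M_i,\ |\mathcal B|>k\Big\}.$$
If $\mathcal P$ were disjoint from $\{y:y\le\mathbf 1\}$, a separating hyperplane would give some $\ell\ge0$ with
$$\sum_i\lambda_i(\ell)R_i=\min_{y\in\mathcal P}\ell\cdot y>\ell([t]),$$
which is a contradiction.

So there are $x_{i,\mathcal B}\ge0$ with $R_i=\sum_{\mathcal B}(|\mathcal B|-k)x_{i,\mathcal B}$ and $\sum_i\sum_{\mathcal B\ni a}x_{i,\mathcal B}\le1$ for every $a$. The choices $\rho_i=\sum_{\mathcal B}x_{i,\mathcal B}$ and $f_{ia}=\sum_{\mathcal B\ni a}x_{i,\mathcal B}$ satisfy (1). ∎

## Appendix B: Proof of Lemma 4

The quantity $F=\mathbb E\,g(\mathcal T_s)$ is a multilinear polynomial in the probabilities $p_a=\min\{1,\ell_a/s\}$. This gives continuity, piecewise smoothness and $G(0^+)=0$. Moreover,
$$p_a\frac{\partial F}{\partial p_a}=\mathbb E\big[\mathbf 1\{a\in\mathcal T_s\}\big(g(\mathcal T_s)-g(\mathcal T_s-a)\big)\big].$$
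We have $s\,dp_a/ds=-p_a$ when $\ell_a<s$, and $dp_a/ds=0$ when $\ell_a>s$. Substituting these into $G'=F+s\,dF/ds$ gives (4).

As $s\to\infty$, we have $\Pr[\mathcal T_s=\{a\}]=\ell_a/s+O(s^{-2})$ and $\Pr[|\mathcal T_s|\ge2]=O(s^{-2})$. This gives the value of $G(\infty)$. ∎
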